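# On the Local Convergence of Quasi-Newton Interior-Point Methods without a Good Estimate of the Bound Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local theory of primal-dual interior-point methods requires a good initial estimate of the multipliers $z$ of the bounds $x\ge0$. We ask whether $z_0$ may instead be any positive vector in a given bounded set. We work under the standard assumptions, with the Hessian of the Lagrangian positive definite on the null space of the equality constraints. For a centering parameter equal to a small multiple of $\min_i(x_i+z_i)$ the answer is yes: Newton and secant methods converge, Q-superlinearly if the step fractions tend to one. For a centering parameter at most a fixed fraction of $\min_i x_iz_i$, convergence for all sufficiently accurate Hessian approximations is characterized by a sign condition on the problem. Centering parameters of larger order than $\min_i(x_i+z_i)$ can drive $x$ away from the solution in one step.

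**Keywords:** Interior-point methods, quasi-Newton methods, primary variables, local convergence, centering parameter, $n$-step vector.

**Abbreviated Title:** Convergence without good multipliers.

**AMS(MOS) subject classifications:** 65K, 49M, 90C.

## 1 Introduction.

In 1982 Boggs, Tolle, and Wang [2] showed that the Dennis-Moré characterization [5] of Q-superlinear convergence can be stated, for equality constrained optimization, in the primal variable $x$ alone. In 1994 Martinez, Parada, and Tapia [8] took up the same matter for quasi-Newton interior-point methods, which also carry multipliers $y$ for the equality constraints and $z$ for the bounds. They removed $y$, kept $z$, and concluded that the *primary variables* of these methods are $(x,z)$. Yabe and Yamashita [13] independently studied rates in a part of the variables.

These results concern the rate of a sequence that is assumed to converge. Whether $z$ is primary can also be asked of convergence itself. Suppose that $x_0$ is near the solution and the Hessian approximations are good, but $z_0$ is merely positive. Does the method converge? The local theorems of El-Bakry, Tapia, Tsuchiya, and Zhang [7] and of Yamashita and Yabe [14], published in 1996, assume that $z_0$ is near $z^*$. The same is true of the 2002 theorem of Vicente and Wright [10] for degenerate problems, with the set of multipliers in place of $z^*$. Global theories use additional devices, such as merit functions and centrality conditions [7] or a reset of the multipliers [12], and warm-start strategies adjust the starting point [15]. We know of no answer for the unmodified iteration.

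We show that, under the assumptions of Section 3, the answer depends on how the centering parameter $\mu$ compares with
$$\rho=\min_i\,(x_i+z_i).$$

1. If $\mu$ is a suitable small multiple of $\rho$, then no estimate of $z^*$ is needed (Theorem 5.1). The neighborhood of $x^*$ depends on an upper bound for the initial multipliers, but not on how close $x_0$ and $z_0$ are to the boundary.
2. If $\mu\le\bar\sigma\min_ix_iz_i$ with $\bar\sigma<1$, a choice of the kind used in [7], then convergence for all sufficiently accurate Hessian approximations holds if and only if a sign condition is satisfied. When it fails, every rule with $\mu=o(\rho)$ can converge to a point that is not a Karush-Kuhn-Tucker (KKT) point (Theorem 6.1).
3. If $\mu$ is proportional to the KKT residual, as suggested in [8], then one step can move $x$ a fixed distance, however close $x_0$ is to $x^*$ (Proposition 6.2).

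We also show that the two steplengths for $y$ permitted in [8] are not interchangeable in this setting.

Convergence to nonstationary points was exhibited in 2000 by Wächter and Biegler [11] and studied further in [1] and [3]. The failures found here occur arbitrarily near a regular primal solution, with bounded directions and bounded multipliers. For a solution at which all variables are at their bounds, our sign condition is the $n$-step property that Pang and Chandrasekaran [9] used for pivoting methods.

Section 2 contains the main tool, a lemma on pairs $(x_i,z_i)$ that tend to zero together. Section 3 states the method. In Section 4 we show that the iterates either converge or stall. In Section 5 we exclude stalling for the new centering rule, and in Section 6 we treat the other rules.

## 2 Collapse of complementary pairs.

In this section we study the linearized complementarity equation apart from any optimization problem. Norms are Euclidean, $e$ is the vector of ones, $X=\mathrm{diag}(x)$, and $Z=\mathrm{diag}(z)$. When the iteration index is dropped, a prime denotes the next iterate. Consider positive vectors $x_k,z_k\in\mathbf R^n$ satisfying
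$$Z\Delta x+X\Delta z=\mu e-XZe,\qquad (x',z')=(x,z)+\alpha(\Delta x,\Delta z),\tag{2.1}$$
with $\mu\ge0$ and $0<\alpha\le1$. Division by $x_iz_i$ gives the familiar identity
$$\frac{x_i'}{x_i}+\frac{z_i'}{z_i}=2-\alpha+\frac{\alpha\mu}{x_iz_i}.\tag{2.2}$$

**Lemma 2.1.** *Given $n$, $\kappa>0$, and $0<\lambda\le1\le\Lambda$, there exists $\eta>0$ with the following property. Let $c\in\mathbf R^n$, and let the matrix $S$ satisfy $\|S\|\le\Lambda$ and $d^TSd\ge\lambda\|d\|^2$ for all $d$. Assume (2.1), $\sum\alpha_k<\infty$, and, for large $k$,*

*(i) $\|\Delta x_k\|\le\Lambda$ and $\|\Delta z_k\|\le\Lambda$;*

*(ii) $\|\Delta z_k-S\Delta x_k-c\|\le\eta$;*

*(iii) $\mu_k\ge\kappa\min_i(x_{k,i}+z_{k,i})$.*

*Then $(x_k,z_k)$ does not converge to zero.*

**Proof.** Suppose that it does. All indices below are large. Put $g_k=x_k^Tz_k$ and $\gamma=\lambda\kappa/(8\Lambda)$, and take $\eta\le\gamma/2$.

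We first show that $\|c\|>\gamma$. At an index attaining the minimum in (iii), (2.1) says that a convex combination of $\Delta x_i$ and $\Delta z_i$ is at least $\kappa-o(1)\ge\kappa/2$. If $\|c\|\le\gamma$, then $\|\Delta z-S\Delta x\|\le2\gamma\le\kappa/4$, and so $\|\Delta x\|\ge\kappa/(4\Lambda)=2\gamma/\lambda$. It follows that $\Delta x^T\Delta z\ge0$, and hence $g'\ge(1-\alpha)g$. Since $\sum\alpha_k<\infty$, this contradicts $g_k\to0$.

Next we bound $g_k$. Put $s_k=\sum_{j\ge k}\alpha_j$ and $\beta_k=\alpha_k/s_k$, so that $s'=(1-\beta)s$. Summing (i) and (ii) over the tail gives
$$\|x\|\le\Lambda s,\qquad\|z\|\le\Lambda s,\qquad\|z-Sx+sc\|\le\eta s.\tag{2.3}$$
Let $\phi(a)=(x+a\Delta x)^T(z+a\Delta z)$ and $\xi=x+s\Delta x$. By (ii) and (2.3), $z+s\Delta z$ is within $2\eta s$ of $S\xi$. Therefore
$$\phi(s)\ge\lambda\|\xi\|^2-2\eta s\|\xi\|\ge-\eta^2s^2/\lambda.$$
The quadratic $\phi$ has slope $n\mu-g$ at zero. Hence, for $s\le1/2$,
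$$\begin{aligned}g'=\phi(\beta s)&=(1-\beta^2)g+\beta(1-\beta)s(n\mu-g)+\beta^2\phi(s)\\&\ge(1-\beta)g+\beta\left[\tfrac12(1-\beta)g-\eta^2s^2/\lambda\right].\end{aligned}$$
By (2.2) and (2.3), $g\le z^Tx'+x^Tz'\le2\Lambda^2(1-\beta)s^2$. The bracket is therefore nonnegative whenever $g\ge C_1\eta s^2$, where $C_1=2\Lambda/\sqrt\lambda$. In that case $g'/s'\ge g/s$, and so $g'\ge C_1\eta s'^2$ as well. Then $g_k/s_k$ is nondecreasing from that point on, which contradicts $g_k\le\Lambda^2s_k^2$. Thus $g_k<C_1\eta s_k^2$ for all large $k$.

Now put $u_k=x_k/s_k$ and $v_k=z_k/s_k$. By positivity, $(u_k-u_j)^T(v_k-v_j)\le2C_1\eta$. By (2.3), $v_k-v_j$ is within $2\eta$ of $S(u_k-u_j)$. Consequently
$$\|u_k-u_j\|+\|v_k-v_j\|\le C_2\sqrt\eta,\tag{2.4}$$
where $C_2$ depends only on $\lambda$ and $\Lambda$. Also $\|v_j-Su_j\|\ge\gamma/2$, so some component of $u_j$ or $v_j$ is at least $2a$, where $a=\gamma/(8\Lambda\sqrt n)$. For small $\eta$, (2.4) shows that this component is at least $a$ for all large $k$. The rest of the argument is symmetric in $x$ and $z$, so suppose that $u_{k,i}\ge a$.

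Let $Q=u_i'/u_i$. From (2.4) and the identity $u'-u=\beta(u'+\Delta x)$ we obtain
$$|Q-1|\le C_2\sqrt\eta/a\qquad\text{and}\qquad|Q-1|\le2\Lambda\beta/a.$$
For small $\eta$ the first bound gives $1/2\le Q\le2$, and the product of the two gives $(Q-1)^2\le\beta Q^2$. Since $x_i'/x_i=(1-\beta)Q$, (2.2) yields
$$\frac{u_i'z_i'}{u_iz_i}\ge Q\,[2-\alpha-(1-\beta)Q]=1+\beta Q^2-(Q-1)^2-\alpha Q\ge1-2\alpha.$$
Hence $u_{k,i}z_{k,i}$ is bounded away from zero. This is impossible, because $u_{k,i}\le\Lambda$ and $z_{k,i}\to0$. $\square$

## 3 The quasi-Newton interior-point method.

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0,\tag{3.1}$$
where $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^m$. Write $w=(x,y,z)$, $A(x)=\nabla h(x)^T$, and
$$l(w)=f(x)+y^Th(x)-z^Tx,\qquad F(w)=(\nabla_xl(w),\ h(x),\ XZe).$$
Let $A_*=A(x^*)$, $G_*=\nabla_x^2l(w^*)$, and $B=\{i:x_i^*=0\}$, and let $N$ be the complement of $B$. The following assumptions are in force from now on.

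**A1.** (Existence) $F(w^*)=0$ and $(x^*,z^*)\ge0$.

**A2.** (Smoothness) $f$ and $h$ have Lipschitz continuous second derivatives near $x^*$.

**A3.** (Regularity) The rows of $A_*$ and the coordinate vectors $e_i^T$, $i\in B$, are linearly independent.

**A4.** (Curvature) $G_*$ is positive definite on the null space of $A_*$.

**A5.** (Strict Complementarity) $x^*+z^*>0$.

Fix $\tau\in(0,1)$. The method is Algorithm 1 of [8], with a common steplength for all variables.

**Algorithm 1.** Given $w_0$ with $(x_0,z_0)>0$, for $k=0,1,\dots$ do

**Step 1.** Choose $\mu_k\ge0$ and a symmetric matrix $G_k$.

**Step 2.** Solve
$$\begin{pmatrix}G_k&A(x_k)^T&-I\\A(x_k)&0&0\\Z_k&0&X_k\end{pmatrix}\Delta w_k=-F(w_k)+\begin{pmatrix}0\\0\\\mu_ke\end{pmatrix}.\tag{3.2}$$

**Step 3.** Choose $\tau_k\in[\tau,1)$ and set
$$\alpha_k=\tau_k\Big/\max_i\left\{1,\ -\frac{\Delta x_{k,i}}{x_{k,i}},\ -\frac{\Delta z_{k,i}}{z_{k,i}}\right\}.$$

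**Step 4.** Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

We call the quotients in Step 3 the *ratios*, and we write
$$w_k^+=w_k+\Delta w_k,\quad\rho_k=\min_i(x_{k,i}+z_{k,i}),\quad\kappa_k=\mu_k/\rho_k,\quad\nu_k=\prod_{j<k}(1-\alpha_j).$$

Assumption A4 is stronger than second-order sufficiency, but our question requires it. Suppose that only the latter holds. Take $G=G_*-\delta I$ with $\delta>0$ small, and take $x>0$ close to $x^*$. On the null space of $A(x)$, the matrix $G+X^{-1}Z$ has a negative eigenvalue when $z$ is small, and it is positive definite when $z$ is near $z^*$. Hence (3.2) is singular for some intermediate $z$.

The triple $(d,p,q)=(\Delta x,y^+,z^+)$ solves
$$Gd+A(x)^Tp-q=-\nabla f(x),\quad A(x)d=-h(x),\quad t_id_i+(1-t_i)q_i=b_i\ \ (1\le i\le n),\tag{3.3}$$
with $t_i=z_i/(x_i+z_i)$ and $b_i=\mu/(x_i+z_i)\in[0,\kappa]$. This form is uniformly well conditioned.

**Lemma 3.1.** *Let $\theta<1$ and $\mathcal T=\{t\in[0,1]^n:t_i\le\theta\text{ for }i\in N\}$. There are constants $0<\lambda\le1\le\Lambda$ such that, for $(x,G)$ near $(x^*,G_*)$ and $t\in\mathcal T$, the matrix of (3.3) has an inverse of norm at most $\Lambda$. If $J\subset B$ and $t_i=1$ for $i\in J$, then*
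$$q_J=Sb_J+c,\qquad\|S\|\le\Lambda,\qquad b_J^TSb_J\ge\lambda\|b_J\|^2,\tag{3.4}$$
*where $S$ does not depend on $b$, and $c$ is the value of $q_J$ when $b_J=0$.*

**Proof.** A null vector at $(x^*,G_*)$ has $d_iq_i\le0$ for all $i$, so $d^TG_*d=d^Tq\le0$. By A4, $d=0$. Then $q_N=0$, and A3 gives $p=0$ and $q=0$. Compactness of $\mathcal T$ gives the uniform bound.

To obtain $Sb_J$, solve (3.3) with all right-hand sides other than $b_J$ equal to zero. Then $d_J=b_J$, and $b_J^TSb_J\ge d^Tq=d^TGd\ge\lambda\|d\|^2$. $\square$

## 4 Stability of the primal variables.

Fix $K>0$. We say that $w_0$ is an *$\varepsilon$-start* if
$$(x_0,z_0)>0,\qquad\|x_0-x^*\|\le\varepsilon,\qquad\|(y_0,z_0)-(y^*,z^*)\|\le K.$$
The letter $C$ denotes constants that depend only on the problem, $K$, and $\tau$.

**Proposition 4.1.** *There exists $\delta_0>0$ such that the following holds for all small $\varepsilon$. Let $w_0$ be an $\varepsilon$-start, and suppose that for all $k$*
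$$\|G_k-G_*\|\le\delta_0,\qquad\kappa_k\le\varepsilon,\qquad\sum_{j\le k}\alpha_j\kappa_j\le\varepsilon.\tag{4.1}$$
*Then Algorithm 1 is well defined, $\|\Delta w_k\|\le C$, and*
$$\sum_{j\le k}\alpha_j\|w_j^+-w^*\|^2\le C\varepsilon,\qquad\|w_{k+1}-w^*-\nu_{k+1}(w_0-w^*)\|\le C\sqrt\varepsilon.\tag{4.2}$$
*The conclusions for a given $k$ use (4.1) only up to that $k$.*

**Proof.** Let $\Omega$ be the set of $w$ with $(x,z)>0$, $\|x-x^*\|\le r$, and $\|(y,z)-(y^*,z^*)\|\le K+1$. For small $r$, Lemma 3.1 applies on $\Omega$ with one value of $\theta$, and it bounds $w^+$.

The Jacobian $F'(w^*)$ is nonsingular, and $F(x^*,\cdot,\cdot)$ is affine. Hence $w^*$ is the only zero of $F$ with $x=x^*$. By the inverse function theorem and compactness, on any fixed bounded set we have, for small $r$,
$$\|w-w^*\|\le C\|F(w)\|\qquad\text{whenever }\|x-x^*\|\le r.\tag{4.3}$$
Since $F(x,y^+,z^+)=(-G\Delta x,\,-A\Delta x,\,\mu e-Z\Delta x)$, it follows that on $\Omega$
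$$\|w^+-w^*\|\le C(\|\Delta x\|+\kappa).\tag{4.4}$$
Moreover $\Delta x^Tz^+\le C\kappa$. Indeed, if $\Delta x_iz_i^+>0$, then by (3.3) both factors are positive and the smaller is at most $\kappa$.

For the analysis only, we introduce the augmented Lagrangian
$$V(x)=f(x)-f(x^*)+h(x)^Ty^*+\tfrac\beta2\|h(x)\|^2.$$
It satisfies $\nabla V(x^*)=z^*$ and $\nabla^2V(x^*)=W=G_*+\beta A_*^TA_*$. From (3.3) and the last two estimates,
$$\begin{aligned}\nabla V(x)^T\Delta x&=-\Delta x^T(G+\beta A^TA)\Delta x-(y^+-y^*)^TA\Delta x+\Delta x^Tz^+\\&\le-\Delta x^T(G+\beta A^TA)\Delta x+C_1\|\Delta x\|\|A\Delta x\|+C_1\kappa,\end{aligned}$$
with $C_1$ independent of $\beta$. By A4 we can fix $\beta$ and $\lambda_0>0$ so that
$$\tfrac12d^TWd-C_1\|d\|\|A_*d\|\ge2\lambda_0\|d\|^2\qquad\text{for all }d.$$
Now reduce $r$ and $\delta_0$. Taylor's theorem gives $V(x)\ge\lambda_0\|x-x^*\|^2$ for $x\ge0$ in the ball $\|x-x^*\|\le r$. It also gives, for $0\le a\le1$,
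$$V(x+a\Delta x)\le V(x)-a\lambda_0\|\Delta x\|^2+aC_1\kappa,\tag{4.5}$$
as long as the segment stays in that ball.

Assume that $w_0,\dots,w_k\in\Omega$. By (4.1) and (4.5), $V\le C\varepsilon$ on the segment from $x_k$ to $x_{k+1}$ for as long as it stays in the ball. The segment is positive, so for small $\varepsilon$ it cannot reach the boundary of the ball. Summing (4.5) gives $\sum_{j\le k}\alpha_j\|\Delta x_j\|^2\le C\varepsilon$, and (4.4) gives the first part of (4.2).

For $i\le k$, Step 4 yields
$$w_{k+1}-w^*=\frac{\nu_{k+1}}{\nu_i}(w_i-w^*)+\sum_{j=i}^k\omega_j(w_j^+-w^*),\qquad0\le\omega_j\le\alpha_j,\quad\sum_j\omega_j\le1.\tag{4.6}$$
The Cauchy-Schwarz inequality, with $i=0$, gives the second part of (4.2). Hence $w_{k+1}\in\Omega$, and the induction is complete. $\square$

We say that the method *stalls* if $\sum\alpha_k<\infty$.

**Proposition 4.2.** *Under the hypotheses of Proposition 4.1, if the method does not stall, then $w_k\to w^*$. If it stalls, then $w_k$ converges to a point $\bar w$, the set $J=\{i:\bar x_i=\bar z_i=0\}$ is a nonempty subset of $B$, $\lim\nu_k\ge1/2$, and $\|F(\bar w)\|\ge1/C$.*

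**Proof.** If $\sum\alpha_k=\infty$, let first $k$ and then $i$ tend to infinity in (4.6), and use (4.2).

If the method stalls, then $w_k$ converges because the directions are bounded. By (2.1), the two ratios of an index $i$ satisfy
$$-\frac{\Delta x_i}{x_i}\le\min\left\{\frac C{x_i},\,1+\frac C{z_i}\right\},\qquad-\frac{\Delta z_i}{z_i}\le\min\left\{\frac C{z_i},\,1+\frac C{x_i}\right\}.\tag{4.7}$$
Thus $\alpha_k\ge\tau/(1+2C/\rho_k)$. Hence $\rho_k\to0$, and $J$ is nonempty. It lies in $B$ because $\bar x$ is near $x^*$. For $j\in J$, (4.2) and $z_{0,j}>0$ give $(1-\lim\nu_k)z_j^*\le C\sqrt\varepsilon$. The last claim follows from (4.3) and $\|\bar w-w^*\|\ge z_j^*$. $\square$

## 5 Convergence without an estimate of the bound multipliers.

In this section we use the centering rule
$$\mu_k=\sigma_kR_k,\qquad R_k=\rho_k\min\{1,\|F(w_k)\|\},\qquad\sigma_{k+1}=(1-\alpha_k)\sigma_k.\tag{5.1}$$
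Secant updates use the step $x_{k+1}-x_k$ and the difference
$$\nabla_xl(x_{k+1},y_{k+1},0)-\nabla_xl(x_k,y_{k+1},0).$$
They are skipped if the step is zero. For the Powell symmetric Broyden (PSB) and BFGS formulas see [6].

For the rate we use [8, Theorem 5.1]. It states that if $w_k\to w^*$ Q-linearly, $\tau_k\to1$, $\sigma_k\to0$, and $R_k=O(\|F(w_k)\|)$, then the convergence is Q-superlinear if and only if
$$\|(G_k-G_*)(x_{k+1}-x_k)\|=o(\|w_{k+1}-w_k\|).\tag{5.2}$$

**Theorem 5.1.** *Assume A1-A5, fix $K$ and $\tau$, and let $\varepsilon$ be sufficiently small. Run Algorithm 1 from any $\varepsilon$-start with the rule (5.1) and $0<\sigma_0\le\varepsilon$. Choose the matrices in one of the following ways.*

*(a) The $G_k$ are arbitrary symmetric matrices with $\|G_k-G_*\|\le\delta$, where $\delta>0$ depends only on the problem, $K$, $\tau$, and $\sigma_0$.*

*(b) $G_k=\nabla_x^2l(w_k)$, and $\|y_0-y^*\|\le\varepsilon$.*

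*(c) $G_k$ is updated by PSB or, when $G_*$ is positive definite, by BFGS, with $\|G_0-G_*\|\le\varepsilon$ and $\|y_0-y^*\|\le\varepsilon$.*

*Then the method is well defined, $\|x_k-x^*\|\le C\sqrt\varepsilon$ for all $k$, and $w_k\to w^*$. If $\tau_k\to1$, the convergence is Q-superlinear in cases (b) and (c), and it is Q-superlinear in case (a) if and only if (5.2) holds.*

**Proof.** We have $\kappa_k\le\sigma_k\le\varepsilon$ and $\sum_{j\le k}\alpha_j\sigma_j=\sigma_0-\sigma_{k+1}\le\varepsilon$. So only the first condition in (4.1) needs attention. Write $H_k=\nabla_x^2l(w_k)$.

We begin with a standard estimate. The matrix in (3.2) maps $w_k^+-w^*$ to
$$F'(w_k)(w_k-w^*)-F(w_k)+\big((G_k-H_k)(x_k-x^*),\,0,\,\mu_ke\big).$$
Hence, after reducing $\delta_0$, there is $r_1>0$ such that $\|w_k-w^*\|\le r_1$ and $\|G_k-G_*\|\le\delta_0$ imply $\|w_k^+-w^*\|\le\frac12\|w_k-w^*\|$. In that case
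$$\|w_{k+1}-w^*\|\le(1-\alpha_k/2)\|w_k-w^*\|.\tag{5.3}$$

*The matrices stay within $\delta_0$ of $G_*$.* In case (a) take $\delta\le\delta_0$. In the other cases argue by induction, assuming the claim for $G_0,\dots,G_k$. By (4.2), $(x_j,y_j)$ is within $C\sqrt\varepsilon$ of $(x^*,y^*)$ for $j\le k+1$. This settles case (b).

For case (c), put $L_j=\alpha_j\|(\Delta x_j,\Delta y_j)\|$. Let $i$ be the first index with $\sum_{j<i}\alpha_j\ge\ln(1/\varepsilon)$, or let $i=k+1$ if no such index is at most $k$. By (4.2) and the Cauchy-Schwarz inequality,
$$\sum_{j<i}L_j\le C\sqrt\varepsilon\,\ln(1/\varepsilon).$$
If $i\le k$, then $\nu_i\le\varepsilon$, so $\|w_i-w^*\|\le C\sqrt\varepsilon\le r_1$. For $i\le j\le k$, (5.3) then gives
$$L_j\le\tfrac32\alpha_j\|w_j-w^*\|\le3(\|w_j-w^*\|-\|w_{j+1}-w^*\|).$$
Altogether,
$$\sum_{j\le k}L_j\le C\sqrt\varepsilon\,\ln(1/\varepsilon).\tag{5.4}$$

The secant equation reads $G_{j+1}\Delta x_j=\tilde H_j\Delta x_j$, where $\tilde H_j$ is an averaged Hessian within $CL_j$ of both $H_j$ and $H_{j+1}$. For PSB let $\psi(G,H)=\|G-H\|_F^2$. For BFGS use the function of Byrd and Nocedal [4],
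$$\psi(G,H)=\mathrm{tr}(H^{-1}G)-\ln\det(H^{-1}G)-n.$$
Near $(G_*,G_*)$, either function is Lipschitz and comparable to $\|G-H\|^2$. Moreover, when $\Delta x_j\ne0$,
$$\psi(G_{j+1},\tilde H_j)\le\psi(G_j,\tilde H_j)-\frac{\|(G_j-\tilde H_j)\Delta x_j\|^2}{C\|\Delta x_j\|^2}.\tag{5.5}$$
For PSB this holds because $G_{j+1}-\tilde H_j=P(G_j-\tilde H_j)P$, where $P$ is the orthogonal projector onto $\Delta x_j^\perp$. For BFGS, change variables so that $\tilde H_j=I$ and the step is a unit vector $s$. With $a=s^TG_js$, the decrease in $\psi$ equals $a-1-\ln a+\|G_js-as\|^2/a$, which gives (5.5).

It follows that $\psi(G_{k+1},H_{k+1})\le\psi(G_0,H_0)+C\sum_{j\le k}L_j$. By (5.4), the induction closes for small $\varepsilon$. Summing (5.5) also gives
$$(G_k-H_k)\Delta x_k=o(\|\Delta x_k\|),\tag{5.6}$$
which is trivially true in case (b).

*The method does not stall.* Suppose that it does, and let $\bar w$ and $J$ be as in Proposition 4.2. Since $\sigma_k=\sigma_0\nu_k$, that proposition gives $\kappa_k\ge\sigma_0/C$ for large $k$. Also $\mu_k\to0$, and the minimum defining $\rho_k$ is eventually attained in $J$.

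Put $\bar G=G_*$ in case (a), and $\bar G=\nabla_x^2l(\bar w)$ otherwise. Put $\bar t_i=1$ for $i\in J$, and $\bar t_i=\bar z_i/(\bar x_i+\bar z_i)$ for $i\notin J$. Consider (3.3) with the fixed data $(\bar G,\bar x,\bar t)$, with $b_J=\Delta x_{k,J}$, and with $b_i=0$ for $i\notin J$. The triple $(\Delta x_k,y_k^+,z_k^+)$ solves this system up to a residual of norm $\|(G_k-\bar G)\Delta x_k\|+o(1)$. Since $z_{k,J}\to0$, Lemma 3.1 provides a fixed $S$ and a fixed $c$ with
$$\|\Delta z_{k,J}-S\Delta x_{k,J}-c\|\le\Lambda\|(G_k-\bar G)\Delta x_k\|+o(1).$$
In cases (b) and (c) the right-hand side tends to zero, by (5.6). In case (a) it is at most $C\delta+o(1)$. Apply Lemma 2.1 to the components in $J$, with $\kappa=\sigma_0/C$, and in case (a) choose $\delta$ so that $C\delta<\eta$ for every possible size of $J$. The lemma contradicts $(x_{k,J},z_{k,J})\to0$.

Thus $w_k\to w^*$ and $\sigma_k\to0$. By A5 and (4.7), the steplengths are bounded away from zero, so (5.3) gives Q-linear convergence. The statements on the rate follow from (5.6) and the result quoted from [8]. $\square$

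The theorem does not bound the number of short steps that may precede the fast convergence.

## 6 Characterization for other centering parameters.

In this section we assume that $B$ is nonempty. For $t\in[0,1]^n$ with $t_i<1$ on $N$, let $(d(t),p(t),q(t))$ solve (3.3) with $x=x^*$, $G=G_*$, and $b=0$. Then $d(t)$ minimizes the quadratic model subject to $A_*d=0$, with $d_i=0$ imposed where $t_i=1$, and with the penalty $t_id_i^2/(2(1-t_i))$ added elsewhere. Our condition asks that the multiplier of each retained active bound stay positive.

**(P)** $q_j(t)>0$ whenever $j\in B$ and $t_j=1$.

**Theorem 6.1.** *Assume A1-A5, and fix $\tau,\bar\sigma\in(0,1)$.*

*(i) Suppose that (P) holds. For every $K$ there exist $\varepsilon,\delta>0$ such that Algorithm 1 converges to $w^*$ from every $\varepsilon$-start, provided that $\mu_k\le\bar\sigma\min_ix_{k,i}z_{k,i}$ and $\|G_k-G_*\|\le\delta$. The condition on $G_k$ holds for Newton's method if $\|y_0-y^*\|\le\varepsilon$.*

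*(ii) Suppose that (P) fails. Consider any centering rule with $\kappa_k\le\omega(\rho_k)$, where $\omega(\rho)\to0$ as $\rho\to0$. There exists $K$ such that, for all $\varepsilon,\delta>0$, some $\varepsilon$-start and some symmetric $G_k$ with $\|G_k-G_*\|\le\delta$ produce iterates converging to a point that is not a KKT point.*

Since $\min_ix_iz_i\le\rho^2/4$, part (ii) applies to the rules in part (i). For those rules, (P) is therefore necessary and sufficient.

**Proof.** Fix $j\in B$. Replace $t_j$ by $1$ and $b_j$ by $\Delta x_j$ in (3.3). Lemma 3.1 then gives $z_j^+=a\Delta x_j+c$, where $\lambda\le a\le\Lambda$ and $c$ is the value of $q_j$ for $b_j=0$. Combining this with $z_j\Delta x_j+x_jz_j^+=\mu$, we obtain
$$\Delta x_j=\frac{\mu-cx_j}{z_j+ax_j},\qquad z_j^+=\frac{a\mu+cz_j}{z_j+ax_j}.\tag{6.1}$$

(i) Put $\pi_k=\min_ix_{k,i}z_{k,i}$. Then $\kappa_k\le\sqrt{\pi_k}/2$ and $\pi_0\le C\varepsilon$. By (2.2) and the arithmetic-geometric mean inequality,
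$$\sqrt{\pi_{k+1}}\le\big(1-\tfrac12(1-\bar\sigma)\alpha_k\big)\sqrt{\pi_k}.$$
Hence $\sum\alpha_k\kappa_k\le\sqrt{\pi_0}/(1-\bar\sigma)$, and Section 4 applies with $\varepsilon$ replaced by a multiple of $\sqrt\varepsilon$. The claim about Newton's method follows by induction from (4.2).

By (P) and compactness, $q_j(t)\ge2\gamma>0$ for all $j\in B$ and all $t\in\mathcal T$ with $t_j=1$. Thus $c\ge\gamma$ in (6.1) when $\varepsilon$ and $\delta$ are small. It follows that $z_j^+>z_j$ whenever $z_j+\Lambda x_j<\gamma$. So $x_{k,j}$ and $z_{k,j}$ cannot both tend to zero, and Proposition 4.2 gives convergence.

(ii) If $t_i=1$ for all $i\in B$, then the solution of (3.3) is $(0,y^*,z^*)$. Since (P) fails, continuity provides $j\in B$ and $t^0$ with $t_j^0=1$ and $q_j(t^0)=0$. Let $d^0=d(t^0)$. Then $d_j^0=0$. Also $d^0\ne0$, since otherwise A3 would give $q(t^0)=z^*$. We may assume that $\delta$ is small. Define
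$$G^\pm=G_*\pm\delta\,\frac{e_j(d^0)^T+d^0e_j^T}{\|d^0\|}.$$
Then $\|G^\pm-G_*\|=\delta$. Replacing $G_*$ by $G^\pm$ at $t^0$ changes only the component $q_j$, which becomes $\pm\delta\|d^0\|$. Put $\gamma=\delta\|d^0\|/3$.

For $i\ne j$, choose positive $x_{0,i}$ near $x_i^*$ and positive $z_{0,i}$ so that $t_i$ is near $t_i^0$. Take $z_{0,i}$ small when $i\in B$, and take $y_0=y^*$. This is possible with a $K$ that depends only on $t^0$. Enclose these values of $(x_i,z_i)$, $i\ne j$, in the interior of a small compact box of positive values. Suppose that these components lie in the box and that $\rho=x_j+z_j$ is small enough. Then the directions are bounded, the ratios with $i\ne j$ are bounded, and in (6.1) we have $c\ge2\gamma$ for $G^+$ and $c\le-2\gamma$ for $G^-$.

Use $G^+$ when $x_j\ge z_j$, and $G^-$ otherwise. Let $U$ and $u$ be the larger and the smaller of $x_j$ and $z_j$. Since $\mu/U\le2\omega(\rho)$, (6.1) shows that the ratio of the larger variable is at least $\gamma/(\Lambda\rho)$. The two ratios of the index $j$ add up to at most one. So the larger variable determines the steplength, and $\alpha\le\Lambda\rho/\gamma$. By (2.2), the new values of the two variables satisfy
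$$U'=(1-\tau_k)U,\qquad u'\le(1+\tau_k)u+\omega_1U,\qquad\omega_1=4\Lambda\omega(\rho)/\gamma.$$
Let $\Phi=x_jz_j+\frac{\tau^2}8\max\{x_j,z_j\}^2$. For small $\rho$,
$$\Phi'\le\Big(1-\frac{\tau^2}2\Big)Uu+\Big[\frac{\tau^2}8(1-\tau)^2+6\omega_1\Big]U^2\le\Big(1-\frac{\tau^2}2\Big)\Phi.$$
Hence, while the other components remain in the box, $\rho_k$ is bounded by a geometric sequence and $\sum\alpha_k=O(\rho_0)$. If $\rho_0$ is small enough, they never leave the box. The iterates then converge to a point with $\bar x_i\bar z_i>0$ for all $i\ne j$. $\square$

Condition (P) holds if only one bound is active. It also holds if $m=0$ and the off-diagonal entries of $G_*$ are nonpositive, since then $d(t)\le0$ and $q_j(t)\ge z_j^*$.

If $m=0$ and $x^*=0$, Cramer's rule shows that $q_j$ is monotone in each $t_i$, so it suffices to check the vertices of the cube. In this case (P) says that
$$\big((G_*)_{II}\big)^{-1}z_I^*>0\qquad\text{for every nonempty index set }I,$$
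that is, $z^*$ is an $n$-step vector for $G_*$ [9]. It fails already for the strictly convex function $x_1+x_2+\frac12(5x_1^2+4x_1x_2+x_2^2)$.

We turn to large centering parameters.

**Proposition 6.2.** *Assume A1-A5, and fix $j\in B$. Consider a sequence of starting points with $x_0\to x^*$, $y_0=y^*$, $z_{0,j}\to0$, $x_{0,j}/z_{0,j}\to0$, and $z_{0,i}=1$ for $i\ne j$. If $G_0=G_*$ and $\kappa_0\ge\kappa>0$ along this sequence, then*
$$\liminf x_{1,j}\ge\frac{\kappa}{C(1+\kappa)}.$$

**Proof.** Here $\rho_0=x_{0,j}+z_{0,j}$ eventually, and $t_i\to1$ for all $i\in B$. Lemma 3.1 gives $\|\Delta w_0\|\le C(1+\kappa_0)$. Row $j$ of (3.3) then gives $\Delta x_j=\kappa_0(1+o(1))$. For $i\ne j$ we have $b_i=o(\kappa_0)$, so $z_j^+=a\Delta x_j+z_j^*+o(\kappa_0)>z_j$. Thus both ratios of the index $j$ are negative. As in (4.7), the other ratios are at most $C(1+\kappa_0)$. Hence $\alpha_0\Delta x_j\ge\kappa_0/(C(1+\kappa_0))$. $\square$

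For $\mu_0=\sigma_0\|F(w_0)\|$ we have $\kappa_0\to\infty$, by (4.3). The same is true for $\mu_0=\sigma_0x_0^Tz_0/n$ when $N$ is nonempty. With these rules the first step leaves a fixed neighborhood of $x^*$, however small the fixed value $\sigma_0>0$ is. This is a loss of stability; we do not claim that the iterates never return.

The matrices in Theorem 6.1(ii) were chosen to cause failure. We close with a failure of Newton's method itself, under the option $y_{k+1}=y_k^+$ that is also allowed in [8].

**Example 6.3.** Let $x^*=(0,0,0,1)$, $h(x)=x_4-1+\frac12(x_2^2+x_3^2)$, and
$$f(x)=x_1+x_2+x_3+\tfrac12(x-x^*)^TH(x-x^*),\qquad H=\begin{pmatrix}5&2&0&0\\2&3&0&6\\0&0&6&-24\\0&6&-24&120\end{pmatrix}.$$
The matrix $H$ is positive definite, $y^*=0$, $z^*=(1,1,1,0)$, and A1-A5 hold. Condition (P) holds as well, since in the three cases to be checked $q_1\ge1/3$, $q_2\ge3/5$, and $q_3=1$.

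Take $G_k=\nabla_x^2l(w_k)$, $\tau_k=\tau$, and $\mu_k\le\bar\sigma\min_ix_{k,i}z_{k,i}$. With the common steplength, Theorem 6.1(i) gives convergence whenever $(x_0,y_0)$ is near $(x^*,y^*)$ and $z_0$ lies in a given bounded set.

Now take $y_{k+1}=y_k^+$. At $x=x^*$, $t=(1,0,0,0)$, and $b=0$, the system (3.3) with the Hessian at $y$ gives
$$y^+=\varphi(y)=\frac6{3+y}-\frac{24}{6+y},\qquad z_1^+=\frac{1+y}{3+y}.$$
We have $\varphi(0)=-2$, $\varphi(-2)=0$, and $\varphi'(0)=0$. So there are small closed intervals about $0$ and $-2$, each of which $\varphi$ maps into the interior of the other. On them $z_1^+$ is near $1/3$ and $-1$ respectively.

Start with $y_0$ near $0$, $x_0$ near $x^*$, and $t$ near $(1,0,0,0)$. Enclose the components $(x_i,z_i)$, $i\ne1$, in a small positive box as before, and take $z_{0,1}$ very small. While these conditions on $x$, $t$, and the box persist, $y_k$ alternates between the two intervals, and $z_1^+$ alternates in sign. The ratios of the index $1$ are $z_1^+/z_1+O(1)$ and $1-z_1^+/z_1$. Therefore $x_1$ and $z_1$ determine the steplength in turn, and $\alpha=O(z_1)$.

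By (2.2), each step multiplies one of these two variables by $1-\tau$, and the other by a number in $[1+\tau-\alpha,\,1+\tau]$. Over two steps both are multiplied by at most $1-\tau^2$, while $x_1/z_1$ changes by a factor $1+O(z_1)$. Hence $\sum\alpha_k=O(z_{0,1})$, and the conditions persist for all $k$.

Thus $(x_k,z_k)$ converges to a point with $\bar x_2\bar z_2>0$. This happens on an open set of starting points, which contains points with $(x_0,y_0)$ arbitrarily close to $(x^*,y^*)$ and $z_0$ bounded.
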